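# Impulse Control of Stochastic Functional Differential Equations when Interventions Can Restore the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted impulse control of Lévy-driven stochastic functional differential equations (SFDEs) in which an intervention is bounded by the running maximum of the path instead of by the current state. For Lipschitz coefficients, jumps with moments of all orders, and an intervention map that is $L^p$-Lipschitz in the past, we determine the worst-case growth of the state under $k$ interventions. It is governed by the mean variation of the noise along a grid of $k^{p/(p+1)}$ points. For bounded coefficients, Brownian noise and $p=1$ the order is $k^{1/4}$, and four is the critical growth exponent of the reward. Below it an optimal control exists, given an integral Lipschitz condition, continuous rewards and continuous costs bounded away from zero. Above it the value can be infinite for every fixed cost and every discount rate. We obtain the corresponding criterion for every Lévy noise in our class. For coefficients of linear growth, strong discounting guarantees a finite value if and only if the noise has finite variation.

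## 1 Introduction

In impulse control an operator chooses stopping times $\tau_1\le\tau_2\le\cdots$ and impulses $\beta_1,\beta_2,\ldots$ from a compact set $U$. At time $\tau_j$ the state is moved by an intervention map $\Gamma$ and a cost is paid. In the discounted problem the aim is to maximize

$$J(u)=\mathbb E\Big[\int_0^\infty e^{-\rho t}\phi(t,X^u_t)dt-\sum_{j\ge1}e^{-\rho\tau_j}\ell(\tau_j,X^{u,j-1}_{\tau_j},\beta_j)\Big],\tag{1.1}$$

where $\rho>0$, $X^u$ is the controlled state and $X^{u,j-1}_{\tau_j}$ is the state just before the $j$th intervention.

The Markovian theory is presented in [2, 14]. Non-Markovian problems with additive impulses were solved in [4], and versions with execution delays in [5, 7]. Impulse control of SFDEs was treated in [8] for Brownian noise and a finite horizon, and by Perninge [15] for Lévy noise, an infinite horizon and partial information.

In [15] both the coefficients of the equation and the intervention map are functionals of the past. The coefficients may be as large as the running maximum of the path $y$, but the intervention map must satisfy

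$$|\Gamma(t,y,b)|\le K\vee|y_t|.\tag{1.2}$$

The same bound is imposed in [8]. It gives moment estimates that are uniform in the control [15, Proposition 5.4], on which the existence proofs rest. It also excludes the simplest uses of memory, such as resetting the state towards its moving average.

We ask what happens when (1.2) is replaced by its functional counterpart

$$|\Gamma(t,y,b)|\le K\vee\sup_{s\le t}|y_s|.\tag{1.3}$$

An intervention still cannot set a new record above $K$. It can, however, undo a loss while the gains are kept, so the operator can ratchet the noise. We assume that $\Gamma$ is $L^p$-Lipschitz in the past, with $p=1$ being the case in [15]. The coefficients are Lipschitz and grow with exponent $\theta\in[0,1]$. The size of the noise is described by a Lévy martingale $Z$ with moments of all orders.

Our first contribution is the sharp growth law. Put

$$w(k):=n\,\mathbb E|Z_{1/n}|,\qquad n=k^{p/(p+1)}.$$

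On a bounded time interval, $k$ interventions can raise the state to at most the order $w(k)^{1/(1-\theta)}$ if $\theta<1$, and $e^{Cw(k)}$ if $\theta=1$ (Theorem 3.2). For every such $Z$, a moving-average reset attains these bounds up to constants (Theorem 5.2). The same law gives the sharp stability constant for non-expansive intervention maps, and there it is attained even under (1.2) (Corollary 3.3 and Example 5.5).

Our second contribution is to decide for which reward growth $|x|^q$ the control problem is well posed (Theorems 4.1 and 5.2). Here we add an integral Lipschitz condition and assume continuous rewards and continuous costs bounded below by some $\delta>0$. For $\theta<1$ and noise of index $\alpha\in(1,2]$, the critical exponent is

$$q^*=(1-\theta)\,\frac{p+1}{p}\,\frac{\alpha}{\alpha-1}.\tag{1.4}$$

An optimal control exists when $q<q^*$. When $q>q^*$ the value can be infinite for all $\delta$ and $\rho$. When $q=q^*$ it is finite for large $\delta$ and can be infinite for small $\delta$. For $\theta=1$, which is the growth allowed in [15], a large discount rate suffices exactly when $Z$ has finite variation. Throughout, sharpness refers to the class of problems; a particular $\Gamma$ may behave better.

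The ratchet effect itself is known. Majumdar, Sabhapandit and Schehr [12] showed that a random walk that is reset to its maximum with small probability $r$ moves at a speed of order $\sqrt r$. This corresponds to the formal limit $p=\infty$ of our law, for one particular policy. Optimal resetting to a fixed point is studied in [3]. Impulses that depend on past states also appear in stability theory [10, 11], where one seeks sufficient conditions for stability. We are not aware of earlier sharp bounds in terms of the number of such impulses, or of a critical exponent for (1.1) under (1.3).

Section 2 states the problem and the assumptions. Section 3 proves the moment estimates, Section 4 proves existence of optimal controls, and Section 5 shows that the results are sharp.

## 2 Preliminaries

Let $(\Omega,\mathcal G,\mathbb G,\mathbb P)$ satisfy the usual conditions and carry a $d$-dimensional Brownian motion $B$ and a Poisson random measure $P$ with intensity $dt\times\mu(dz)$. We write $\tilde P$ for the compensated measure. The operator observes a subfiltration $\mathbb F\subset\mathbb G$ that also satisfies the usual conditions. The set $U$ is a compact subset of a Euclidean space.

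We use the following notation.

- $\mathbb D$ is the set of càdlàg paths $y:\mathbb R\to\mathbb R^d$ with $\|y\|_t:=\sup_{s\le t}|y_s|<\infty$ for all $t$. We put $\|y\|_{p,t}:=(\int_{-\infty}^t|y_s|^pds)^{1/p}\in[0,\infty]$.
- $\mathcal U^f$ is the set of $u=(\tau_j,\beta_j)_{j\ge1}$, where the $\tau_j$ are $[0,\infty]$-valued $\mathbb F$-stopping times that increase (weakly) to $\infty$, and $\beta_j$ is $U$-valued and $\mathcal F_{\tau_j}$-measurable. Entries with $\tau_j=\infty$ are ignored.
- $N(t):=\#\{j:\tau_j\le t\}$. The set $\mathcal U^k$ consists of the controls with $\tau_{k+1}=\infty$, and $[u]_k\in\mathcal U^k$ keeps the first $k$ interventions of $u$.
- $|u|_\rho:=\mathbb E\sum_je^{-\rho\tau_j}$ and $\mathcal U^{ad}:=\{u\in\mathcal U^f:|u|_\rho<\infty\}$.
- $\Pi_\lambda$ is the projection of $\mathbb R^d$ onto the closed ball of radius $\lambda$ about the origin.
- $C$ and $c$ are positive constants that may change between lines.

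### 2.1 Problem formulation

Between interventions the state follows

$$dX_t=a(t,X)dt+\sigma(t,X)dB_t+\int\gamma(t,X,z)\tilde P(dt,dz).\tag{2.1}$$

The functionals $a$, $\sigma$ and $\Gamma$ are progressively measurable, and $\gamma$ is predictable. Fix an initial path $x\in\mathbb D$, and let $X^{u,0}$ equal $x$ on $(-\infty,0]$ and solve (2.1) afterwards. For $j\ge1$, let $X^{u,j}$ equal $X^{u,j-1}$ before $\tau_j$, take the value $\Gamma(\tau_j,X^{u,j-1},\beta_j)$ at $\tau_j$, and solve (2.1) after $\tau_j$. Thus $X^{u,j}=X^{[u]_j}$, and we set $X^u:=\lim_jX^{u,j}$. As in [15], several interventions may be made at the same time.

**Problem 1.** Decide whether $J^*:=\sup_{u\in\mathcal U^{ad}}J(u)$ is finite, and whether it is attained.

Since the cost will be bounded away from zero, controls outside $\mathcal U^{ad}$ have infinite expected cost.

### 2.2 Assumptions

**Assumption 2.1.** There are $p\in[1,\infty)$, $\theta\in[0,1]$, $K\ge1\vee\|x\|_0$, $L>0$, $\bar\sigma\ge0$ and a function $\bar\gamma\ge0$, with $\int\bar\gamma^md\mu<\infty$ for all $m\ge2$, such that the following hold.

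i) $\Gamma$ satisfies (1.3). Moreover, for $t\le t'$,

$$|\Gamma(t,y,b)-\Gamma(t',y',b')|\le L\big(\|y-y'\|_{p,t}+|y_t-y'_{t'}|\big)+\varpi(t'-t+|b-b'|)\big(1+\|y\|_t+\|y'\|_{t'}\big),$$

where $\varpi:\mathbb R_+\to\mathbb R_+$ is non-decreasing with $\varpi(0+)=0$.

ii) The coefficients satisfy $|a(t,0)|\le L$ and

$$\begin{aligned}
|a(t,y)-a(t,y')|&\le L\|y-y'\|_t,& y_t\cdot a(t,y)&\le L|y_t|(1+\|y\|_t)^\theta,\\
|\sigma(t,y)-\sigma(t,y')|&\le\bar\sigma\|y-y'\|_t,& |\sigma(t,y)|&\le\bar\sigma(1+\|y\|_t)^\theta,\\
|\gamma(t,y,z)-\gamma(t,y',z)|&\le\bar\gamma(z)\|y-y'\|_{t-},& |\gamma(t,y,z)|&\le\bar\gamma(z)(1+\|y\|_{t-})^\theta.
\end{aligned}$$

By the usual Picard iteration, each $X^{u,j}$ exists and is pathwise unique. The next assumption is not needed for the moment estimates.

**Assumption 2.2.**

i) There is a $p'\in[2,\infty)$ such that, whenever $t\le T$ and $y=y'$ on $(-\infty,0)$,

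$$\Big(\int_0^t|\Delta a|ds\Big)^2+\int_0^t\Big(|\Delta\sigma|^2+\int|\Delta\gamma|^2d\mu\Big)ds\le C_T\|y-y'\|_{p',t}^2.$$

Here $\Delta a:=a(s,y)-a(s,y')$, and similarly for $\sigma$ and $\gamma$.

ii) The reward $\phi$ is Borel and continuous in the state, and the cost $\ell$ is continuous. For some $q\ge1$, $\delta>0$ and $C_\ell>0$,

$$|\phi(t,y)|\le L(1+|y|^q),\qquad\delta\le\ell(t,y,b)\le C_\ell(1+|y|^q),\qquad y\in\mathbb R^d.$$

**Remark 2.3.** The integral Lipschitz conditions of [15] imply Assumption 2.2.i), so discrete delays in the coefficients are covered. Unlike [15], we do not need $\mathbb F$ to be quasi-left continuous. On the other hand, we assume all moments of $\bar\gamma$, continuous costs and a constant discount rate, and we do not treat random horizons.

### 2.3 Relevant properties of the noise

We use the Burkholder–Davis–Gundy and Kunita inequalities [1, Section 4.4] in the following form. If $m\ge2$, $t\le s+T$ and $M=\int_s^\cdot\alpha\,dB+\int_s^\cdot\!\int\alpha'\,d\tilde P$, then

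$$\mathbb E\sup_{[s,t]}|M|^m\le C_{m,T}\,\mathbb E\int_s^t\Big(|\alpha|^m+\Big(\int|\alpha'|^2d\mu\Big)^{m/2}+\int|\alpha'|^md\mu\Big)dt'.\tag{2.2}$$

The *reference noise* is the Lévy martingale

$$Z_t:=\bar\sigma B^1_t+\int_0^t\!\int\bar\gamma(z)\tilde P(ds,dz),$$

which we assume is not identically zero. For real $n,k\ge1$ and $g>0$ put

$$v(n):=n\,\mathbb E|Z_{1/n}|,\qquad w(k):=v(k^{p/(p+1)}),\qquad H(g):=\frac{\bar\sigma^2}{g}+\int\Big(\frac{\bar\gamma^2}{g}\wedge\bar\gamma\Big)d\mu.$$

When $\theta<1$ and $q\ge1$ we also put

$$G(k):=w(k)^{1/(1-\theta)},\qquad G(0):=G(1),\qquad\Theta:=\limsup_{k\to\infty}\frac{G(k)^q}{k},$$

with $k$ running through the integers in the definition of $\Theta$. Part b) of the next lemma is essentially the $L^1$-estimate of Marcus and Rosiński [13].

**Lemma 2.4.**

a) *If $1\le n\le n'$, then $0<v(n)\le v(n')\le(n'/n)v(n)$.*

b) *For all $g>0$ we have $v(n)\le ng+3H(g)$. Conversely, for each $n\ge1$ there is a $g\in(0,1/(p+2)]$ with $1+ng+H(g)\le Cv(n)$, where $C$ does not depend on $n$.*

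c) *The function $v$ is bounded if and only if $Z$ has finite variation, that is, $\bar\sigma=0$ and $\int\bar\gamma\,d\mu<\infty$.*

*Proof.* For $s\le t$ we have $\mathbb E[Z_s|Z_t]=(s/t)Z_t$ and $\mathbb E[Z_t|Z_s]=Z_s$. Jensen's inequality gives a).

Let $t=1/n$ and split the jumps at size $g$. The Brownian part and the small jumps together have variance at most $tgH(g)$. The compensated large jumps have $L^1$-norm at most $2tH(g)$. Hence $\mathbb E|Z_t|\le g+3tH(g)$.

For the converse, let $g_n:=2\mathbb E|Z_t|$ and $\chi(s):=\mathbb Ee^{isZ_t}$. Then $|\chi|=e^{-\Psi}$, where

$$\Psi(s)=t\Big(\bar\sigma^2s^2/2+\int(1-\cos s\bar\gamma)d\mu\Big).$$

On $[0,1/g_n]$ we have $|\chi|\ge1/2$, so $1-\operatorname{Re}\chi\ge1-e^{-\Psi}\ge\Psi/2$. Since $1-\cos y\ge y^2/3$ on $[0,1]$,

$$\mathbb E|Z_t|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\chi(s)}{s^2}ds\ge\frac1\pi\int_0^{1/g_n}\frac{\Psi(s)}{s^2}ds\ge\frac{tH(g_n)}{3\pi}.$$

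Thus $H(g_n)\le3\pi v(n)$, while $ng_n=2v(n)$ and $g_n\le g_1$. Take $g=g_n/M$ with $M:=1\vee(p+2)g_1$. As $H(g)\le MH(g_n)$ and $v(n)\ge v(1)$, this proves b).

Finally, $v\le3H(0+)$. If $v$ is bounded, then $g_n\to0$ and so $H(0+)<\infty$. Since $H(0+)<\infty$ is the stated condition, c) follows. ∎

We say that $Z$ has *index* $2$ if $\bar\sigma>0$. It has *index* $\alpha\in(1,2)$ if $\bar\sigma=0$ and $\mu(\bar\gamma>y)\asymp y^{-\alpha}$ as $y\downarrow0$. In both cases $H(g)\asymp g^{1-\alpha}$ near zero, and Lemma 2.4 gives

$$v(n)\asymp n^{1-1/\alpha}.\tag{2.3}$$

## 3 Moment estimates

Assumption 2.1 is in force throughout this section. The two conditions on $\Gamma$ enter through a single inequality. If $\lambda\ge K\vee|y_t|$, then the path $\Pi_\lambda y$ agrees with $y$ at time $t$, and $|\Gamma(t,\Pi_\lambda y,b)|\le\lambda$. Hence

$$|\Gamma(t,y,b)|\le\lambda+L\|(|y|-\lambda)^+\|_{p,t}.\tag{3.1}$$

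An intervention can therefore make substantial use of a past level only if the path has spent some time above it.

To exploit this we replace the running maximum by an $L^r$-norm with large $r$. Smoothing a maximum in this way is familiar from Nemirovski's inequality [6]. Here the weight given to the past is tuned to the number of interventions. We state the estimate for a general process, so that it also applies to differences of solutions.

**Proposition 3.1.** *Let $T>0$, $m\ge2$, $s\ge0$, $R>0$, $\epsilon\in(0,1]$, $k\ge1$ and $E\in\mathcal G_s$. Let $X$ be an adapted càdlàg process that follows $dX_t=a_tdt+\sigma_tdB_t+\int\gamma_t(z)\tilde P(dt,dz)$, apart from interventions at stopping times $\tau_j\to\infty$ counted by $N$. Put $S_t:=R\vee\|X\|_t$. Suppose that on $E$ we have $\|X\|_s\le R$ and, for $t\in(s,s+T]$:*

(A) *$X_t\cdot a_t\le2\epsilon L|X_t|S_t$, $\ |\sigma_t|\le2\epsilon\bar\sigma S_t$ and $|\gamma_t(z)|\le2\epsilon\bar\gamma(z)S_{t-}$.*

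(B) *If an intervention at time $t$ moves the state from $\chi$ to $\chi'$, then $|\chi'|\le\lambda+L\|(|X|-\lambda)^+\|_{p,t}$ for all $\lambda\ge R\vee|\chi|$.*

*Then there is a random variable $\xi\ge0$ with $\mathbb E\xi^m\le C\,\mathbb P(E)$ such that*

$$\|X\|_{s+T}\le2Re^{C\epsilon w(k)}(1+\epsilon\xi)\quad\text{on }E\cap\{N(s+T)-N(s)\le k\}.$$

*The constant $C$ depends only on $T,m,p,L$ and the law of $Z$.*

*Proof.* Let $n:=k^{p/(p+1)}$, take $g$ from Lemma 2.4.b), and set $r:=1/(\epsilon g)\ge p+2$. Working on $E$, define

$$h(y):=(|y|-R)^+,\qquad A_t:=R^r+n\int_s^th(X_{t'})^rdt',\qquad V_t:=\big(h(X_t)^r+A_t\big)^{1/r}.$$

A star denotes the running supremum of the absolute value from time $s$. We have $V_s=R$ and $S_t\le2V^*_t$.

**Step 1.** We bound the effect of one intervention, made at time $t$. Write $A=A_t$ and put

$$h_*:=\big(h(\chi)^r+A/n\big)^{1/r},\qquad\eta:=\big(A/(nh_*^r)\big)^{1/p}\le1.$$

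Bernoulli's inequality gives $(y-h_*)^+\le\frac prh_*(y/h_*)^{r/p}$ for $y\ge0$. Since $h(X)=0$ up to time $s$, it follows that $\|(h(X)-h_*)^+\|_{p,t}\le\frac prh_*\eta$. Condition (B) with $\lambda=R+h_*$ now gives $h(\chi')\le h_*(1+Lp\eta/r)$, and so

$$h(\chi')^r\le h_*^re^{Lp\eta}\le h_*^r(1+e^{Lp}\eta).$$

Moreover,

$$h_*^r\eta=h_*^{r(1-1/p)}(A/n)^{1/p}\le n^{-1/p}\big(h(\chi)^r+A\big).$$

With $c_0:=1+e^{Lp}$ we obtain

$$h(\chi')^r+A\le(1+c_0n^{-1/p})\big(h(\chi)^r+A\big).$$

Each intervention therefore multiplies $V^2$ by at most $e^\kappa$, where $\kappa:=2c_0n^{-1/p}/r$. Since $kn^{-1/p}=n$,

$$\kappa k=2c_0\epsilon ng\le C\epsilon w(k).\tag{3.2}$$

**Step 2.** We bound the drift between interventions. The function $F(y,A):=(h(y)^r+A)^{2/r}$ is $C^2$ for $A>0$. With $V=F^{1/2}$,

$$\nabla_yF=2V^{2-r}h^{r-1}\frac y{|y|},\qquad|\nabla_yF|\le2h\le2V,\qquad nh^r\partial_AF\le\frac{2n}rV^2.$$

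The radial eigenvalue of $D^2_yF$ is at most $2(r-1)$, and the tangential ones are at most $2h/|y|\le2$. As $V$ is 1-Lipschitz in $y$, we also have $|F(y+\zeta,A)-F(y,A)|\le2V|\zeta|+|\zeta|^2$. Consequently,

$$F(y+\zeta,A)-F(y,A)-\nabla_yF\cdot\zeta\le\big(r|\zeta|^2\big)\wedge\big(4V|\zeta|+|\zeta|^2\big).$$

By Itô's formula and (A), the drift of $V_t^2$ is at most

$$C\Big(\epsilon+\frac nr+r\epsilon^2\bar\sigma^2+\int\big((r\epsilon^2\bar\gamma^2)\wedge(\epsilon\bar\gamma)+\epsilon^2\bar\gamma^2\big)d\mu\Big)(V^*_t)^2\le C\epsilon\big(1+ng+H(g)\big)(V^*_t)^2.$$

By the choice of $g$, this is at most $\Lambda(V^*_t)^2$ with $\Lambda:=C\epsilon w(k)$.

**Step 3.** Let $W_t:=1_Ee^{-\kappa(N(t)-N(s))}V_t^2$. By Step 1, interventions do not increase $W$. Also $1_Ee^{-\kappa(N(t)-N(s))}(V^*_t)^2\le W^*_t$. Step 2 therefore gives

$$W^*_t\le R^21_E+\Lambda\int_s^tW^*_{t'}dt'+M^*_t.\tag{3.3}$$

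Here $M$ is a local martingale whose Brownian integrand is bounded by $C\epsilon W^*_t$ and whose Poisson integrand is bounded by $C\epsilon(\bar\gamma+\bar\gamma^2)W^*_{t-}$.

Put $f(t):=\|W^*_t\|_{L^m}$ and $f_0:=R^2\mathbb P(E)^{1/m}$. By stopping when $W^*$ first exceeds a large level, we may assume that $f$ is bounded. Minkowski's inequality and (2.2) give

$$f(t)\le f_0+\Lambda\int_s^tf+C_1\epsilon\Big(\int_s^tf^m\Big)^{1/m}.$$

Let $\Lambda':=4\Lambda+(4C_1)^m$ and $\bar f:=\sup_te^{-\Lambda'(t-s)}f(t)$. Then $\bar f\le f_0+\bar f/4+\bar f/4$, so $f\le Cf_0e^{4\Lambda T}$. This bound is independent of the stopping level.

Another use of (2.2) shows that $\xi:=M^*_{s+T}/(\epsilon R^2e^{4\Lambda T})$ satisfies $\mathbb E\xi^m\le C\,\mathbb P(E)$. Grönwall's lemma, applied pathwise to (3.3), gives

$$W^*_{s+T}\le R^2e^{5\Lambda T}(1+\epsilon\xi).$$

On the stated event we have $\|X\|_{s+T}\le2(e^{\kappa k}W^*_{s+T})^{1/2}$, and (3.2) completes the proof. ∎

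For $X=X^u$ and $R\ge K$, condition (B) is (3.1). Condition (A) holds with

$$\epsilon=R^{\theta-1},\tag{3.4}$$

because $(1+\|X\|_t)^\theta\le2R^{\theta-1}S_t$. Note also that $\|X^u\|_0\le K$ by (1.3).

**Theorem 3.2.** *Under Assumption 2.1, for all $T>0$ and $m\ge2$ there is a $C$ such that, for all $k\ge1$,*

$$\sup_{u\in\mathcal U^k}\mathbb E\big[\|X^u\|_T^m\big]^{1/m}\le\begin{cases}C\,w(k)^{1/(1-\theta)},&\theta<1,\\ C\,e^{Cw(k)},&\theta=1.\end{cases}$$

*Proof.* Apply Proposition 3.1 with $s=0$, $E=\Omega$ and (3.4). If $\theta=1$, take $R=K$. If $\theta<1$, take $R=K\vee G(k)\le CG(k)$, so that $\epsilon w(k)\le1$. ∎

**Corollary 3.3.** *Suppose in addition that $|\Gamma(t,y,b)-\Gamma(t,y',b)|\le\|y-y'\|_t$. Let $X^u$ and $\hat X^u$ have initial paths $x$ and $\hat x$. Then*

$$\sup_{u\in\mathcal U^k}\mathbb E\big[\|X^u-\hat X^u\|_T^m\big]^{1/m}\le Ce^{Cw(k)}\|x-\hat x\|_0.$$

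*Proof.* We may assume that $R:=\|x-\hat x\|_0>0$. Apply Proposition 3.1 to $X^u-\hat X^u$ with $s=0$, $E=\Omega$ and $\epsilon=1$. Non-expansiveness gives $\|X^u-\hat X^u\|_0\le R$, and (A) follows from the Lipschitz conditions.

For (B), let $\lambda\ge|y_t-y'_t|$ and $y'':=y'+\Pi_\lambda(y-y')$. Then $y''_t=y_t$, so

$$|\Gamma(t,y,b)-\Gamma(t,y',b)|\le\|y''-y'\|_t+L\|y-y''\|_{p,t}\le\lambda+L\|(|y-y'|-\lambda)^+\|_{p,t}.\qquad∎$$

In Problem 1 the number of interventions is random and the horizon is infinite. The next proposition handles both with no loss in the exponent. For $q\ge1$ and $\lambda\ge0$ define

$$Q(\lambda):=\sup_{u\in\mathcal U^{ad}}\frac1{1+|u|_\rho}\,\mathbb E\int_0^\infty e^{-\rho t}\big(\|X^u\|_t^q-\lambda^q\big)^+dt,$$

and let $Q(\infty)$ be its decreasing limit.

**Proposition 3.4.**

a) *If $\theta<1$ and $\Theta<\infty$, then for every $\rho>0$ the function $Q$ is finite and $Q(\infty)\le C\Theta$.*

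b) *If $\theta=1$ and $Z$ has finite variation, there is a $\rho_0$ such that $Q$ is finite and $Q(\infty)=0$ for all $\rho>\rho_0$.*

*Proof.* a) Choose $T$ with $6^qe^{-\rho T}\le1/2$. Put

$$Y_i:=\|X^u\|_{iT},\qquad N_i:=N((i+1)T)-N(iT).$$

For $\lambda\ge K$, apply Proposition 3.1 with $s=iT$, $R=\lambda$, $\epsilon=\lambda^{\theta-1}$, $E=\{Y_i\le\lambda\}$ and $m=(q+1)/(1-\theta)$. There is a $c>0$ such that $G(k)\le c\lambda$ implies $e^{C\epsilon w(k)}\le3/2$. For such $k$,

$$\mathbb P(Y_{i+1}>6\lambda,\ Y_i\le\lambda,\ N_i\le k)\le\mathbb P(\epsilon\xi>1)\le C\lambda^{-q-1}.$$

The events on the left increase with $k$, and so

$$\mathbb P(Y_{i+1}>6\lambda)\le\mathbb P(Y_i>\lambda)+\mathbb P(G(N_i)>c\lambda)+C\lambda^{-q-1}.$$

Integrating this over all levels above $\lambda$, against the derivative of the $q$th power, gives

$$6^{-q}\,\mathbb E\big(Y_{i+1}^q-(6\lambda)^q\big)^+\le\mathbb E(Y_i^q-\lambda^q)^++\vartheta(\lambda)(1+\mathbb EN_i)+C/\lambda,$$

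where

$$\vartheta(\lambda):=\sup_{k\ge0}\frac{(c^{-q}G(k)^q-\lambda^q)^+}{1+k}.$$

The function $\vartheta$ is finite, and $\vartheta(\infty)\le c^{-q}\Theta$.

Let $I_j(\lambda):=\sum_{i\le j}e^{-\rho iT}\mathbb E(Y_i^q-\lambda^q)^+$. Since $Y_0\le K$ and $\sum_ie^{-\rho(i+1)T}\mathbb EN_i\le|u|_\rho$, summation yields

$$I_{j+1}(6\lambda)\le\tfrac12I_j(\lambda)+C\big(\vartheta(\lambda)+1/\lambda\big)(1+|u|_\rho).\tag{3.5}$$

We have $I_0(K)=0$ and $I_{j+1}(K)\le I_{j+1}(6K)+C$. By induction, $I_j(K)\le C(1+|u|_\rho)$ uniformly in $j$.

Hence $\bar I(\lambda):=\sup_uI_\infty(\lambda)/(1+|u|_\rho)$ is finite and non-increasing. By (3.5), $\bar I(\infty)\le\frac12\bar I(\infty)+C\Theta$. The claim follows because $Q\le Te^{\rho T}\bar I$.

b) Now $w$ is bounded. Put $Y_i:=K\vee\|X^u\|_i$. Apply Proposition 3.1 with $s=i$, $T=\epsilon=1$, $m=2q$, $R=2^jK$ and $E=\{R/2<Y_i\le R\}$. Letting $k\to\infty$ gives $\mathbb E[1_EY_{i+1}^{2q}]\le CR^{2q}\mathbb P(E)$. Summing over $j\ge0$, we get $\mathbb EY_{i+1}^{2q}\le e^{\rho_0}\mathbb EY_i^{2q}$ for some $\rho_0$ independent of $u$ and $i$. For $\rho>\rho_0$, the quantity $\mathbb E\int_0^\infty e^{-\rho t}\|X^u\|_t^{2q}dt$ is therefore bounded uniformly in $u$, which proves b). ∎

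## 4 Existence

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *If $\theta<1$ and $\Theta=0$, then $J^*$ is finite and attained for all $\rho,\delta>0$.*

(ii) *If $\theta<1$ and $\Theta<\infty$, then for each $\rho>0$ there is a $\delta_0$, independent of $\ell$, such that $J^*$ is finite when $\delta>\delta_0$.*

(iii) *If $\theta=1$ and $Z$ has finite variation, then there is a $\rho_0$ such that $J^*$ is finite and attained for all $\rho>\rho_0$ and $\delta>0$.*

We do not claim attainment when $0<\Theta<\infty$.

Finiteness follows directly from Proposition 3.4. For every $\lambda$,

$$J(u)\le L(1+\lambda^q)/\rho+LQ(\lambda)(1+|u|_\rho)-\delta|u|_\rho.$$

If $\delta>\delta_0:=LQ(\infty)$, a large $\lambda$ gives

$$J(u)\le C-c|u|_\rho.\tag{4.1}$$

The control without interventions has finite reward, so $J^*$ is finite.

It remains to prove attainment when $Q(\infty)=0$, which we assume for the rest of the section. We cannot appeal to the abstract theorem of [15], since it requires the running reward to be bounded in $L^2$ uniformly in $u$. We instead select the interventions one at a time by pasting near-optimal controls, in the spirit of the approach to multiple stopping in [9].

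Let $\mathbb M:=e^{-\rho t}dt\otimes\mathbb P$, and call a family of controls *bounded* if $|u|_\rho$ is bounded on it. Since $Q(\infty)=0$:

(UI) Over a bounded family, the functions $1+\|X^u\|_t^q$ are uniformly $\mathbb M$-integrable.

**Lemma 4.2.** *For each bounded family there are $\epsilon_k\to0$ such that $J([u]_k)\ge J(u)-\epsilon_k$ for all its members. Moreover, $J([u]_k)\to J(u)$ for each $u\in\mathcal U^{ad}$.*

*Proof.* The two states agree before $\tau_{k+1}$, and $\mathbb M(t\ge\tau_{k+1})\le|u|_\rho/(\rho k)$. By (UI), the expected running rewards differ by at most some $\epsilon_k\to0$. The cost of $[u]_k$ increases to that of $u$. ∎

We measure the distance between two interventions by

$$\mathfrak d\big((\tau,\beta),(\hat\tau,\hat\beta)\big):=\mathbb E\big[|e^{-\tau}-e^{-\hat\tau}|+e^{-(\tau\vee\hat\tau)}|\beta-\hat\beta|\big].$$

**Lemma 4.3.** *Fix $k$, and let $u^n,\hat u^n\in\mathcal U^k$. If the distance between their $j$th interventions tends to zero for each $j\le k$, then $J(u^n)-J(\hat u^n)\to0$.*

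*Proof.* Fix $T$ and suppress $n$. Constants may depend on $k$ and $T$. Let $X=X^u$, and let $I_t$ be the sum of the three integrals in (2.1) over $(0,t]$. Put

$$\chi_j:=X^{u,j-1}_{\tau_j},\qquad\Delta_j:=\Gamma(\tau_j,X^{u,j-1},\beta_j)-\chi_j.$$

Then

$$X_t=x_0+I_t+\sum_{\tau_j\le t}\Delta_j,\qquad\chi_j=x_0+I_{\tau_j}+\sum_{i<j}\Delta_i.\tag{4.2}$$

Hats denote the same objects for $\hat u$, and $\bar\tau_j:=\tau_j\vee\hat\tau_j$. Define

$$\begin{aligned}
S&:=1+\max_{j\le k}\big(\|X^{u,j}\|_T+\|X^{\hat u,j}\|_T\big),\\
\eta&:=\sum_{j\le k}\big(|\tau_j\wedge T-\hat\tau_j\wedge T|+1_{[\bar\tau_j\le T]}|\beta_j-\hat\beta_j|\big),\\
\zeta&:=\sum_{j\le k}|I_{\tau_j\wedge T}-I_{\hat\tau_j\wedge T}|+S\big(\eta^{1/p}+\eta^{1/p'}+\varpi(\eta)\big).
\end{aligned}$$

By Theorem 3.2, all moments of $S$ are bounded in $n$. The variable $\eta$ is bounded and tends to zero in probability. By the Itô isometry, each increment of $I$ appearing in $\zeta$ has second moment at most $C\,\mathbb E[S^2\eta]$. Hence $\mathbb E\zeta^2\to0$.

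Let $D_t:=\sup_{s\le t}|I_s-\hat I_s|$ and $O:=[0,T]\cap\bigcup_j[\tau_j\wedge\hat\tau_j,\bar\tau_j)$. The set $O$ has length at most $\eta$, and for $t\le T$,

$$|X_t-\hat X_t|\le D_t+\sum_{\bar\tau_i\le t}|\Delta_i-\hat\Delta_i|+S1_O(t).\tag{4.3}$$

We claim that

$$|\chi_j-\hat\chi_j|+|\Delta_j-\hat\Delta_j|\le C(D_{\bar\tau_j}+\zeta)\quad\text{on }\{\bar\tau_j\le T\}.\tag{4.4}$$

Suppose this holds for all $i<j$. The bound for $\chi_j-\hat\chi_j$ follows from (4.2). Before $\tau_j\wedge\hat\tau_j$, only indices $i<j$ occur in (4.3), so

$$\|X^{u,j-1}-X^{\hat u,j-1}\|_{p,\tau_j\wedge\hat\tau_j}\le C(D_{\bar\tau_j}+\zeta).$$

Assumption 2.1.i) then gives the bound for $\Delta_j-\hat\Delta_j$, proving (4.4).

By Doob's inequality, Assumption 2.2.i), (4.3), (4.4) and Young's inequality,

$$\mathbb ED_t^2\le C\,\mathbb E\zeta^2+C\,\mathbb E\Big(\int_0^tD_s^{p'}ds\Big)^{2/p'}\le C\,\mathbb E\zeta^2+\tfrac12\mathbb ED_t^2+C\int_0^t\mathbb ED_s^2ds.$$

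Grönwall's lemma gives $\mathbb ED_T^2\to0$. As $T$ is arbitrary, $X-\hat X\to0$ in $\mathbb M$-measure. By continuity of $\phi$ and (UI), the difference of the expected running rewards tends to zero.

The $j$th discounted cost $c_j$ satisfies

$$c_j\le C\int_{\tau_j}^\infty e^{-\rho t}\big(1+\|X^{[u]_{j-1}}\|_t^q\big)dt,$$

with $C$ independent of $T$. By (UI), $\mathbb E[1_Ec_j]$ is uniformly small whenever $\mathbb E[1_Ee^{-\rho\tau_j}]$ is small, and likewise for $\hat c_j$. In particular these costs are uniformly integrable.

On $\{\bar\tau_j\le T\}$, (4.4) and continuity of $\ell$ give $c_j-\hat c_j\to0$ in probability, hence in $L^1$. On the complement,

$$\limsup_n\mathbb E\big[1_{[\bar\tau_j>T]}(e^{-\rho\tau_j}+e^{-\rho\hat\tau_j})\big]\le2e^{-\rho T}.$$

Letting $T\to\infty$ completes the proof. ∎

*Proof of attainment in Theorem 4.1.* Call $\bar u\in\mathcal U^j$ *$j$-extendable* if

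$$\sup\{J(u):u\in\mathcal U^{ad},\ [u]_j=\bar u\}=J^*.$$

The empty control is $0$-extendable. Given a $j$-extendable $\bar u$, we construct a $(j+1)$-extendable continuation.

A *move* is a pair $\pi=(\tau,\beta)$ that can serve as intervention number $j+1$ after $\bar u$. Its *regret* $\mathcal R(\pi)\ge0$ is $J^*$ minus the supremum of $J$ over the controls in $\mathcal U^{ad}$ that begin with $\bar u$ followed by $\pi$. By (UI), $J$ is bounded on $\mathcal U^{j+1}$, so $\mathcal R$ is bounded. We know that $\inf\mathcal R=0$, and we must show that this infimum is attained.

**Step 1.** *If $\mathfrak d(\pi_n,\hat\pi_n)\to0$, then $\limsup\mathcal R(\hat\pi_n)\le\limsup\mathcal R(\pi_n)$.*

Choose $u^n$ beginning with $\bar u,\pi_n$ such that $J(u^n)\ge J^*-\mathcal R(\pi_n)-1/n$. This family is bounded by (4.1). For $k>j$, form $\hat u^n$ from $[u^n]_k$ by replacing $\pi_n$ with $\hat\pi_n$, and each later time with its maximum with the time of $\hat\pi_n$. Lemmas 4.2 and 4.3 give $J(\hat u^n)\ge J(u^n)-\epsilon_k-o(1)$. Now let $n\to\infty$ and then $k\to\infty$.

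**Step 2.** *Let $\pi,\pi'$ be moves and $E\in\mathcal F_{\tau\wedge\tau'}$. The move equal to $\pi$ on $E$ and to $\pi'$ on $E^c$ has regret at most $\mathcal R(\pi)+\mathcal R(\pi')$.*

Take controls $u,u'$ that continue $\bar u$ with $\pi$ and $\pi'$. Let $u''$ follow $u$ on $E$ and $u'$ on $E^c$, and let $u'''$ do the opposite. Both belong to $\mathcal U^{ad}$. By pathwise uniqueness, $J(u'')+J(u''')=J(u)+J(u')$. The claim follows from $J(u''')\le J^*$.

**Step 3.** Let $\pi_i=(\tau^i,\beta^i)$, $i\ge1$, be moves and put $\tau:=\inf_i\tau^i$. Define the non-empty compact random set

$$\mathcal K:=\bigcap_{n\ge1}\overline{\{\beta^i:\tau^i\le\tau+1/n\}}.$$

By right-continuity of $\mathbb F$, $\tau$ is a stopping time and $\operatorname{dist}(b,\mathcal K)$ is $\mathcal F_\tau$-measurable for each $b$. Hence $\mathcal K$ has an $\mathcal F_\tau$-measurable selection, by the Kuratowski–Ryll-Nardzewski theorem. We claim that every such selection $\beta$ satisfies

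$$\mathcal R(\tau,\beta)\le\sum_i\mathcal R(\pi_i).\tag{4.5}$$

Fix $n$. For a move $\pi'$ with $\tau'\ge\tau$, let

$$E(\pi'):=\{\tau'\le\tau+1/n,\ |\beta'-\beta|\le1/n\}\in\mathcal F_{\tau'}.$$

The events $E(\pi_i)$ cover $\Omega$. Given two such moves $\pi',\pi''$, use $\pi'$ on

$$\big(\{\tau'\le\tau''\}\cap E(\pi')\big)\cup\big(\{\tau''<\tau'\}\setminus E(\pi'')\big)\in\mathcal F_{\tau'\wedge\tau''}$$

and $\pi''$ elsewhere. The event associated with the resulting move contains $E(\pi')\cup E(\pi'')$.

Finitely many such pastings give a move $\pi^{(n)}$ with $\mathbb P(E(\pi^{(n)}))\ge1-1/n$. By Step 2, $\mathcal R(\pi^{(n)})\le\sum_i\mathcal R(\pi_i)$. Since $\mathfrak d(\pi^{(n)},(\tau,\beta))\to0$, Step 1 proves (4.5).

**Step 4.** Choose moves with $\mathcal R(\pi_i)\le2^{-i}$. Applying Step 3 to the tails of this sequence gives moves $(\inf_{i\ge n}\tau^i,b_n)$ with regret at most $2^{1-n}$. Their times increase to a stopping time $\tau^*$. Each $(\tau^*,b_n)$ is a move, and Step 1 gives $\mathcal R(\tau^*,b_n)\to0$.

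Pass to a subsequence along which these regrets are summable, and let $\beta^*$ be an $\mathcal F_{\tau^*}$-measurable cluster point of $(b_n)$. Inequality (4.5) applies to $\beta^*$ and to every tail of this subsequence. Hence $\mathcal R(\tau^*,\beta^*)=0$.

By induction we obtain a sequence $u^*=(\tau^*_j,\beta^*_j)_{j\ge1}$ such that $[u^*]_j$ is $j$-extendable for every $j$. Choose $u^j$ with $[u^j]_j=[u^*]_j$ and $J(u^j)\ge J^*-1/j$. By (4.1) this family is bounded, so $|u^*|_\rho<\infty$ and $u^*\in\mathcal U^{ad}$. Lemma 4.2 gives

$$J(u^*)=\lim_jJ([u^j]_j)\ge\lim_j\big(J(u^j)-\epsilon_j\big)=J^*.\qquad∎$$

## 5 Sharpness for moving-average resets

Fix $p$, $\theta$, $q$ and the reference noise $Z$. The *ratchet problem* has a scalar state, $U=[0,1]$, $x\equiv1$, $\phi(t,y)=|y|^q$ and $\ell\equiv\delta$. Its dynamics are

$$dX_t=\psi(X_{t-})dZ_t,\qquad\psi(y):=\big(1+(y^+)^2\big)^{\theta/2},$$

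and its intervention map is

$$\Gamma(t,y,b):=y_t+b^{1/p}\Big(\frac1b\int_{t-b}^ty_sds-y_t\Big)^+,\qquad\Gamma(t,y,0):=y_t.\tag{5.1}$$

We check Assumptions 2.1 and 2.2. The function $\psi$ is $C^1$, non-decreasing and 1-Lipschitz, with $1\le\psi(y)\le(1+|y|)^\theta$. This gives the conditions on the coefficients.

The map $\Gamma$ is the maximum of two averages of the path. It is therefore non-expansive in the supremum norm and satisfies (1.3). The kernel $b^{1/p-1}1_{[t-b,t]}$ has norm one in the dual of $L^p$. Taken to be zero at $b=0$, it is also uniformly continuous in $(t,b)$ as an element of $L^1$. This gives Assumption 2.1.i). For $p=1$ the modulus $\varpi$ is linear, and $\Gamma$ satisfies the Lipschitz condition of [15].

For an integer $n\ge1$, let $u^n$ apply the impulse $b=1/n$ exactly $\lceil n^{1/p}\rceil$ times at each of the times $1/n,2/n,\ldots$. This control is deterministic, so it is available for every $\mathbb F$.

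**Lemma 5.1.** *Let $f(y):=\int_1^ydz/\psi(z)$. There is a $C$ such that, for all integers $n,t\ge1$,*

$$f\big(\mathbb EX^{u^n}_t\big)\ge t\big(v(n)/8-C\big).$$

*The same holds for $\psi(y)=y$, in which case the state is positive and $f=\log$.*

*Proof.* Put $\Delta:=1/n$, consider one window between consecutive grid times, and condition on the information in $\mathbb G$ at its start. Let $(Y_s)_{0\le s\le\Delta}$ be the state in this window, before the interventions at its end. Restart $Z$ from zero at the start of the window. A bar denotes the time average over the window.

Put $\psi_0:=\psi(Y_0)$ and $\tilde Y:=(Y-Y_0)/\psi_0$. Then $d\tilde Y=(\psi(Y_-)/\psi_0)dZ$ and $|\psi(Y)/\psi_0-1|\le|\tilde Y|$. The Itô isometry and Grönwall's lemma give

$$\mathbb E\tilde Y_s^2\le Cs,\qquad\mathbb E(\tilde Y_s-Z_s)^2\le Cs^2.\tag{5.2}$$

The jumps of $Y$ are non-negative, and $f''\ge-\psi(y)^{-2}$ on $[y,\infty)$. Itô's formula therefore yields

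$$\mathbb Ef(Y_\Delta)\ge f(Y_0)-C\Delta.\tag{5.3}$$

Simultaneous interventions do not change $\bar Y$. Together they add $D:=c_n(\bar Y-Y_\Delta)^+$ to the state, where

$$c_n=1-(1-n^{-1/p})^{\lceil n^{1/p}\rceil}\in[1/2,1].$$

The variables $\bar Z=\int_0^\Delta(1-s/\Delta)dZ_s$ and $Z_\Delta-\bar Z=\int_0^\Delta(s/\Delta)dZ_s$ are centred, have the same law, and sum to $Z_\Delta$. Hence

$$\mathbb E(\bar Z-Z_\Delta)^+=\tfrac12\mathbb E|\bar Z-Z_\Delta|\ge\tfrac14\mathbb E|Z_\Delta|.$$

With $\tilde D:=D/\psi_0$, it follows from (5.2) that

$$\mathbb E\tilde D\ge\Delta\big(v(n)/8-C\big),\qquad\mathbb E\tilde D^2\le C\Delta.$$

Finally,

$$f(Y_\Delta+D)-f(Y_\Delta)\ge\frac D{\psi(Y_\Delta+D)}\ge\frac{\tilde D}{1+|\tilde Y_\Delta|+\tilde D}\ge\tilde D-\tilde D\big(|\tilde Y_\Delta|+\tilde D\big),$$

and the last product has expectation at most $C\Delta$. Together with (5.3), this shows that each window raises $\mathbb Ef(X)$ by at least $\Delta(v(n)/8-C)$. Sum over the $nt$ windows and apply Jensen's inequality to the concave function $f$.

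We used only that $\psi$ is positive, $C^1$, non-decreasing and 1-Lipschitz on the range of the state. The proof therefore also covers $\psi(y)=y$ on $(0,\infty)$. ∎

**Theorem 5.2.** *The following hold for the ratchet problem.*

(i) *There is a $c>0$ such that for every $k\ge1$ some deterministic $u\in\mathcal U^k$ satisfies*

$$\mathbb EX^u_1\ge\begin{cases}c\,w(k)^{1/(1-\theta)},&\theta<1,\\ c\,e^{cw(k)},&\theta=1.\end{cases}$$

(ii) *Let $\theta<1$. If $\Theta=\infty$, then $J^*=\infty$ for all $\rho,\delta>0$. If $0<\Theta<\infty$, then for each $\rho>0$ there is a $\delta_c\in(0,\infty)$ such that $J^*=\infty$ for $\delta<\delta_c$ and $J^*<\infty$ for $\delta>\delta_c$.*

(iii) *Let $\theta=1$ and let $Z$ have infinite variation. Then for all $\rho,\delta>0$ there is a deterministic periodic $u\in\mathcal U^{ad}$ with $J(u)=\infty$.*

*Proof.* Under each control used below the state is a submartingale, so $\mathbb EX_t\ge1$. For $y\ge1$ we have $f(y)\le y^{1-\theta}/(1-\theta)$ if $\theta<1$, and $f(y)\le\log y$ if $\theta=1$.

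(i) For $k=1$ make no intervention. For $k\ge2$ let $n:=\lfloor(k/2)^{p/(p+1)}\rfloor$ and follow $u^n$ up to and including time 1. This uses at most $2n^{1+1/p}\le k$ interventions. As $n\ge k^{p/(p+1)}/4$, Lemma 2.4.a) gives $v(n)\ge w(k)/4$. The claim follows from Lemma 5.1 when $w(k)$ is large, and from $\mathbb EX_1\ge1$ otherwise.

(ii) For the control in (i), Jensen's inequality gives

$$J(u)\ge\rho^{-1}e^{-\rho}c^qG(k)^q-\delta k.$$

This is unbounded above in $k$ if $\delta<\rho^{-1}e^{-\rho}c^q\Theta$. When $0<\Theta<\infty$, the existence of $\delta_c$ now follows from Theorem 4.1.(ii) and monotonicity of $J^*$ in $\delta$.

(iii) By Lemma 2.4.c) we can choose $n$ with $v(n)/8-C\ge\rho$. Lemma 5.1 then gives $\mathbb E|X^{u^n}_t|^q\ge e^{\rho\lfloor t\rfloor}$ for all $t\ge0$. The running reward of $u^n$ is infinite, while its discounted cost is finite. ∎

**Corollary 5.3.** *Let $\theta<1$ and $q\ge1$, let $Z$ have index $\alpha\in(1,2]$, and define $q^*$ by (1.4).*

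- *If $q<q^*$, every problem satisfying Assumptions 2.1 and 2.2 has a finite value and an optimal control.*
- *If $q=q^*$, every such problem has a finite value when $\delta$ is large enough, and the ratchet problem has infinite value when $\delta$ is small enough.*
- *If $q>q^*$, the ratchet problem has infinite value for all $\rho,\delta>0$.*

*In particular, $q^*=4$ for bounded coefficients, Brownian noise and $p=1$.*

*Proof.* By (2.3), $G(k)^q\asymp k^{q/q^*}$. Apply Theorems 4.1 and 5.2. ∎

**Remark 5.4.** If $\mathbb F=\mathbb G$, the positive part in (5.1) can be removed. The operator reproduces the same state process by choosing $b=0$ whenever the moving average lies below the current state. Under full information, Theorem 5.2 therefore also holds for an intervention map that is linear in the path.

Our last example shows that the same law is present under the original growth condition (1.2), where it governs the sensitivity of the state.

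**Example 5.5.** Let $dX_t=X_{t-}dZ_t$ and use the intervention map $\Pi_1\circ\Gamma$, with $\Gamma$ as in (5.1). This map is non-expansive and bounded by one, so it satisfies (1.2). Fix $k$ and the control from Theorem 5.2.(i), and let $X^\eta$ be the state started from the constant path $\eta\ge0$. Then $X^0\equiv0$.

Let $\hat X$ be the state for the untruncated map $\Gamma$, started from $1$. By positive homogeneity, $X^\eta=\eta\hat X$ up to time 1 on the event $\{\eta\|\hat X\|_1\le1\}$. Fatou's lemma and Lemma 5.1 give

$$\liminf_{\eta\downarrow0}\frac{\mathbb E|X^\eta_1-X^0_1|}{\eta}\ge\mathbb E\hat X_1\ge c\,e^{cw(k)}.$$

Thus Corollary 3.3 is sharp even under (1.2). For Brownian noise and $p=1$, the logarithm of the worst-case stability constant has exact order $k^{1/4}$.
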